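\documentclass[a4paper,reqno,11pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\gen}{\mathcal L_N}
\newcommand{\bx}{\mathbf x}
\newcommand{\toP}{\xrightarrow{\ \mathbb P\ }}

\title[A Lyapunov function for drift estimation under singular repulsion]{A Lyapunov function proof of the limit theorems for drift estimation under singular repulsion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Amorino, Ma{\l}ecki and Shevchenko constructed an explicit estimator of the repulsion strength in a system of $N$ singularly interacting diffusions, and showed that it is consistent and asymptotically normal as $N\to\infty$. Their proof rests on the absence of triple collisions and on the equation satisfied by the mean-field limits. We give a short, self-contained proof that uses neither. One Lyapunov inequality, uniform in $N$, confines the empirical measure to compact sets on which the coefficients of the estimator are continuous and positive. Well-definedness, consistency and asymptotic normality all follow from this. Two short additional arguments cover discrete observations and degenerate kernels, so that all four of their theorems are recovered, under slightly weaker hypotheses.
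\end{abstract}

\maketitle

\section{Introduction}
\label{s:intro}

The eigenvalues of many matrix-valued diffusions move like particles on the line that repel each other with a force inversely proportional to their distance. Dyson's Brownian motion \cite{Dys62} is the prototype. Well-posedness and large-$N$ limits are now understood for a wide class of such systems, which also contains the Wishart--Laguerre processes; see \cite{CL97,GM14,Mal26,MP22,RS93}.

For interacting diffusions with regular coefficients, drift parameters can be recovered from many particles observed on a bounded time interval. This goes back to Kasonga \cite{Kas90}; see \cite{AHPP23} for discrete observations. Amorino, Ma{\l}ecki and Shevchenko \cite{AMS26} recently obtained results of this kind for singular repulsion. They built an explicit estimator from the second empirical moment, whose drift has no singularity. Their main theorem states that, for a strictly positive interaction kernel, this estimator is well-defined and consistent, and that it is asymptotically normal when all mean-field limits carry the same information. Three companion theorems treat discrete observations and degenerate kernels.

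The difficulty is that the estimator contains a random denominator, which has to be kept away from zero. In \cite{AMS26} this is done twice. For fixed $N$, the authors invoke the absence of triple collisions \cite[Theorem~2]{Mal26}. For $N\to\infty$, they invoke the mean-field theorem \cite[Theorem~8]{Mal26}, derive a lower bound from the limiting equation, and carry it back to the particles by moment estimates and a Skorokhod representation. We know of no other proof.

The purpose of this paper is to replace both arguments by one inequality for the generator of the particle system. The resulting proof uses It\^o's formula, Doob's inequality and textbook facts on weak convergence. It uses no result from \cite{AMS26} or from the theory of singular particle systems.

\subsection{Motivation and main idea}

Let $W_N=\{\bx\in\R^N:x_1<\dots<x_N\}$. We consider $\overline W_N$-valued solutions $X^N$ of
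\begin{equation}
\label{eq:system}
dX_t^{i,N}=\sqrt{\varepsilon_N}\,\sigma(X_t^{i,N})\,dB_t^i+b(X_t^{i,N})\,dt
+\frac\beta N\sum_{j\ne i}\frac{H(X_t^{i,N},X_t^{j,N})}{X_t^{i,N}-X_t^{j,N}}\,dt,
\qquad 1\le i\le N,
\end{equation}
on a fixed interval $[0,T]$. The $B^i$ are independent Brownian motions, $H$ is symmetric, and $\beta>0$ is the only unknown. Write $\mu_t^N=N^{-1}\sum_i\delta_{X_t^{i,N}}$ and $\langle\nu,f\rangle=\int f\,d\nu$. Following \cite{AMS26}, put $r_N=\sqrt{N/\varepsilon_N}$ and
\begin{align*}
Y_N(t)&=\langle\mu_t^N,x^2\rangle, &
A_N(t)&=\frac1{N^2}\sum_{i<j}H(X_t^{i,N},X_t^{j,N}),\\
B_N(t)&=\langle\mu_t^N,2xb+\varepsilon_N\sigma^2\rangle, &
C_N(t)&=\langle\mu_t^N,x^2\sigma^2\rangle.
\end{align*}
It\^o's formula, in the form \eqref{eq:linear} below with $f(x)=x^2$, gives
\begin{equation}
\label{eq:Y}
dY_N=(B_N+2\beta A_N)\,dt+dM^Y,\qquad d\langle M^Y\rangle_t=4r_N^{-2}C_N\,dt,
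\end{equation}
where $M^Y$ is a continuous local martingale. The estimator is obtained from \eqref{eq:Y} by weighted least squares, with $C_N$ in the denominator. This denominator vanishes exactly when all particles lie in the set
\[
Z_\sigma=\{x\in\R:x\sigma(x)=0\},
\]
which will be assumed finite.

The Dyson case $\sigma\equiv1$, $b\equiv0$, $H\equiv\frac12$ suggests how to proceed. There $C_N=Y_N$, and by \eqref{eq:Y} the drift of $-\log Y_N$ is
\[
-\frac1{Y_N}\Bigl[\varepsilon_N\Bigl(1-\frac2N\Bigr)+\frac\beta2\Bigl(1-\frac1N\Bigr)\Bigr]\le0,
\qquad N\ge2.
\]
This one computation keeps $C_N$ away from zero for each $N$ and uniformly in $N$. It does not matter whether the particles collide.

In general $\sigma$ is only continuous, so we replace $x^2\sigma^2(x)$ by a $C^2$ function $q$ that vanishes quadratically on $Z_\sigma$, and consider
\begin{equation}
\label{eq:F}
F(\nu)=\langle\nu,1+x^8\rangle-\log\langle\nu,q\rangle.
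\end{equation}
We show that the generator $\gen$ of \eqref{eq:system} satisfies
\[
\gen F\le KF
\]
with $K$ independent of $N$, as soon as there are more particles than points in $Z_\sigma$. The reason is the pigeonhole principle. When $\langle\nu,q\rangle$ is small, some point of $Z_\sigma$ has at least two particles near it, and also a fixed fraction of all particles. Their repulsion pushes $\langle\nu,q\rangle$ up. The opposing It\^o correction comes only from the origin, the one point of $Z_\sigma$ where $\sigma$ need not vanish. If the crowded point is the origin, the diffusion of two particles there already offsets this correction, as for planar Brownian motion. If it is another point, the repulsion wins once $q''(0)$ is chosen small. The sublevel sets of $F$ are compact, and the information is a continuous functional of paths that stay in one of them. The limit theorems then follow without identifying any mean-field limit.

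Several ingredients are borrowed. The estimators and their error decompositions are those of \cite{AMS26}. A test function vanishing quadratically on $Z_\sigma$, combined with a compactness argument, is applied to the limiting equation in \cite[Lemma~4]{AMS26}. The use of the variance for degenerate kernels also comes from that paper. Lyapunov functions and logarithmic barriers are classical \cite{Kha12,McK69}, and measure-dependent Lyapunov functions are studied in \cite{HSS21}. Our tightness argument is the usual one; compare \cite[Section~4.3]{AGZ10}. The non-collision computation for degenerate kernels is due to Graczyk and Ma{\l}ecki \cite[Proposition~6]{GM14}. The new step is the finite-particle inequality for \eqref{eq:F}, Proposition~\ref{prop:lyapunov}.

\subsection{Outline}

Section~\ref{s:results} lists the hypotheses and states the theorems, and Section~\ref{s:examples} gives examples. The main theorem is proved in Sections~\ref{ss:prelim}--\ref{ss:information}. Section~\ref{ss:degenerate} adds degenerate kernels, and Section~\ref{s:discrete} adds discrete observations.

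\section{Assumptions and main results}
\label{s:results}

\subsection{Assumptions}

Each condition below is the condition with the same label in \cite{AMS26}, or a part of it.

\begin{enumerate}[label=(A\arabic*),ref=(A\arabic*)]
\item\label{A1} The numbers $\varepsilon_N$ are deterministic and lie in $(0,1]$.
\item\label{A2} The functions $b,\sigma:\R\to\R$ and $H:\R^2\to[0,\infty)$ are continuous, and $H(x,y)=H(y,x)$.
\item\label{A3} For some $K$ and all $x,y\in\R$,
\[
\sigma^2(x)+b^2(x)\le K(1+x^2),\qquad H(x,y)\le K(1+|x|)(1+|y|).
\]
\item\label{A4} The function $b$ is Lipschitz, with constant $L$.
\item\label{A5} For all $x,y$ we have $\sigma^2(x)+\sigma^2(y)\le4H(x,y)$, and for all $x<y<z$,
\[
H(x,y)(y-x)+H(y,z)(z-y)\le H(x,z)(z-x).
\]
\item\label{A6} The number $M_\sigma$ of zeros of $\sigma$ is finite.
\end{enumerate}

We fix an integer $N_0\ge M_\sigma+2$ and let $N$ range over the integers $N\ge N_0$. In particular,
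\[
N>m:=\#Z_\sigma.
\]
For each $N$ we are given a weak solution $X^N$ of \eqref{eq:system} on $[0,T]$. This means a continuous adapted $\overline W_N$-valued process that lies in $W_N$ at almost every time, has integrable singular drift terms, and satisfies the integrated equation. If $H>0$, the singular terms are infinite at collisions, so their integrability already forces $X_t^N\in W_N$ for almost every $t$. The theorems hold for every solution. For existence and uniqueness, which play no role here, see \cite{GM14,Mal26}.

The conditions on the initial data are as follows.
\begin{enumerate}[label=(I\arabic*),ref=(I\arabic*)]
\item\label{I1} The measures $\mu_0^N$ converge weakly, in probability, to a deterministic $\mu_0\in\mathcal P(\R)$.
\item\label{I2} $\sup_N\EE\langle\mu_0^N,x^8\rangle<\infty$.
\item\label{I3} $C_N(0)>0$ almost surely, for each $N$.
\item\label{I4} $\langle\mu_0,x^2\sigma^2\rangle>0$.
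\end{enumerate}

Asymptotic normality under discrete sampling needs some smoothness. Put $\phi_N=2xb+\varepsilon_N\sigma^2$.
\begin{enumerate}[label=(D\arabic*),ref=(D\arabic*)]
\item\label{D1} Almost surely, all particles stay in a deterministic closed interval $E$ with non-empty interior. The restrictions $\phi_N|_E$ and $H|_{E^2}$ have $C^2$ extensions to open neighbourhoods, the second one symmetric. For some $K$ independent of $N$ and all $x,y\in E$,
\[
|\phi_N^{(k)}(x)|\le K(1+|x|^{2-k})\quad(k\le2),\qquad
|\partial^\alpha H(x,y)|\le K(1+x^2+y^2)\quad(1\le|\alpha|\le2).
\]
\end{enumerate}

For a probability measure $\nu$ and a measure-valued path $\mu$, set
\[
\mathcal A(\nu)=\tfrac12\langle\nu\otimes\nu,H\rangle,\qquad
\mathcal C(\nu)=\langle\nu,x^2\sigma^2\rangle,\qquad
\mathcal J(\mu)=\int_0^T\frac{\mathcal A(\mu_t)^2}{\mathcal C(\mu_t)}\,dt,
\]
whenever these make sense. Let $\mathfrak L$ be the set of subsequential limits in law of $(\mu^N)$ in $C([0,T],\mathcal P(\R))$, where $\mathcal P(\R)$ carries the weak topology. The \emph{common-information condition} of \cite{AMS26} asks for a constant $J_\infty\in(0,\infty)$ such that
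\begin{equation}
\label{eq:CI}
\mathcal J(\mu)=J_\infty\quad\text{almost surely, for every }\mu\in\mathfrak L.
\end{equation}

\subsection{Results for strictly positive interactions}

With the weight $w_N=A_N/C_N$, the information and the estimator for continuous observations are
\[
J_N=\int_0^T\frac{A_N(t)^2}{C_N(t)}\,dt,\qquad
\widehat\beta_N^{\,c}=\frac1{2J_N}\int_0^Tw_N(t)\bigl(dY_N(t)-B_N(t)\,dt\bigr).
\]
The following is the main theorem.

\begin{thm}[Continuous observations]
\label{thm:cont}
Let $H>0$ on $\R^2$, and let \ref{A1}--\ref{A3}, \ref{A6} and \ref{I1}--\ref{I4} hold. Then $\widehat\beta_N^{\,c}$ is almost surely well-defined for each $N$, and $r_N(\widehat\beta_N^{\,c}-\beta)$ is bounded in probability. In particular, $\widehat\beta_N^{\,c}\to\beta$ in probability. If \eqref{eq:CI} holds as well, then
\[
r_N(\widehat\beta_N^{\,c}-\beta)\Longrightarrow\mathcal N(0,J_\infty^{-1}).
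\]
\end{thm}

For observations at the times $t_k=k\Delta_n$, where $\Delta_n=T/n$, put
\begin{gather*}
J_{N,n}^{\,d}=\Delta_n\sum_{k=0}^{n-1}\frac{A_N(t_k)^2}{C_N(t_k)},\\
\widehat\beta_{N,n}^{\,d}=\frac1{2J_{N,n}^{\,d}}\sum_{k=0}^{n-1}w_N(t_k)\bigl[Y_N(t_{k+1})-Y_N(t_k)-B_N(t_k)\Delta_n\bigr].
\end{gather*}

\begin{thm}[Discrete observations]
\label{thm:disc}
In the setting of Theorem~\ref{thm:cont}, let $n=n_N\to\infty$ be deterministic. Then $\widehat\beta_{N,n}^{\,d}$ is almost surely well-defined for each $N$, and it converges to $\beta$ in probability. If \eqref{eq:CI} and \ref{D1} hold as well and $r_N\Delta_n\to0$, then
\[
r_N(\widehat\beta_{N,n}^{\,d}-\beta)\Longrightarrow\mathcal N(0,J_\infty^{-1}).
\]
\end{thm}

\subsection{Degenerate interactions}

In the next two theorems $H$ may vanish, and the rate is $r_N=N$.

\begin{thm}[Continuous observations, degenerate kernel]
\label{thm:deg-cont}
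Let \ref{A1}--\ref{A6}, \ref{I1}, \ref{I2} and \ref{I4} hold, with $\varepsilon_N=1/N$ and $\beta\ge1$. Suppose that $H(x,x)=0$ for at most one $x$, and that $X_0^N\in W_N$ almost surely. Then all conclusions of Theorem~\ref{thm:cont} hold.
\end{thm}

\begin{thm}[Discrete observations, degenerate kernel]
\label{thm:deg-disc}
Theorem~\ref{thm:disc} remains true in the setting of Theorem~\ref{thm:deg-cont}.
\end{thm}

\begin{rem}
These statements contain Theorems~1--4 of \cite{AMS26}, and give slightly more. For $H>0$, the bound $N\ge2M_\sigma+3$ is relaxed to $N\ge M_\sigma+2$. The rate $r_N$ for $\widehat\beta_N^{\,c}$ is obtained without \eqref{eq:CI}. Consistency under discrete sampling does not need \ref{D1}, and smoothness of $x^2\sigma^2(x)$ is never used.
\end{rem}

\section{Examples}
\label{s:examples}

Nothing in this section is needed for the proofs.

\subsection{Dyson and Laguerre systems}

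For $\sigma\equiv1$, $H\equiv\frac12$ and $b(x)=-\theta x$ with $\theta\ge0$, we have $M_\sigma=0$. Theorems~\ref{thm:cont} and~\ref{thm:disc} therefore cover the Dyson Brownian motion and its Ornstein--Uhlenbeck version for all $N\ge2$ and $\beta>0$.

The Laguerre coefficients $\sigma(x)=2\sqrt{|x|}$, $b\equiv c$, $H(x,y)=|x|+|y|$ fall under Theorems~\ref{thm:deg-cont} and~\ref{thm:deg-disc}. The first inequality in \ref{A5} is an equality, and the second expresses the convexity of $|x|$. Since consistency does not require \ref{D1}, it holds under discrete sampling even if the particles change sign. The values of $J_\infty$ for the Dyson systems and for non-negative Laguerre systems are computed in \cite[Section~3]{AMS26}.

\subsection{The number of particles}

With $M_\sigma+1$ particles the denominator can vanish. Take $N=2$, $\varepsilon_2=1$,
\[
\sigma(x)=\min\{1,2|x-1|^{1/2}\},\qquad H(x,y)=\max\{|x-y|,\tfrac14\},
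\]
and a continuous $b$ equal to $\beta/2$ on $(-\infty,\frac12]$ and to $-\beta/2$ on $[\frac34,\infty)$. Start from $(\frac14,\frac98)$. As long as $X^{1,2}<\frac12$ and $|X^{2,2}-1|<\frac14$, both drifts are zero. During this time $X^{1,2}$ is a Brownian motion and $X^{2,2}-1$ is an independent squared Bessel process of dimension zero. With positive probability the second particle is absorbed at $1$ and the first then reaches $0$, all before time $T$ and within this region. At that moment $C_2=0$.

\section{Continuous observations}
\label{s:continuous}

From now on, the hypotheses of Theorem~\ref{thm:cont} or of Theorem~\ref{thm:deg-cont} are in force. Constants $K$ and $K_R$ may change from line to line and do not depend on $N$. For a configuration $\bx$ we write $\nu=N^{-1}\sum_i\delta_{x_i}$, and we regard functions of $\nu$ also as functions of $\bx$.

\subsection{Finite-particle preliminaries}
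\label{ss:prelim}

For a $C^2$ function $G$ of the configuration, It\^o's formula and the symmetry of $H$ give $dG(X_t^N)=\gen G(X_t^N)\,dt+dM_t^G$. Here $dM^G=\sqrt{\varepsilon_N}\sum_i\sigma(X^{i,N})\,\partial_iG(X^N)\,dB^i$ and, on $W_N$,
\begin{equation}
\label{eq:generator}
\gen G=\sum_i\Bigl(b(x_i)\partial_iG+\frac{\varepsilon_N}2\sigma^2(x_i)\partial_i^2G\Bigr)
+\frac\beta N\sum_{i<j}H(x_i,x_j)\frac{\partial_iG-\partial_jG}{x_i-x_j}.
\end{equation}
For $f\in C^2(\R)$, let $\mathcal D_f(x,y)=(f'(x)-f'(y))/(x-y)$, extended continuously by $f''$ to the diagonal. For $G=\langle\nu,f\rangle$ we obtain
\begin{equation}
\label{eq:linear}
\begin{split}
\gen G&=\Bigl\langle\nu,bf'+\frac{\varepsilon_N}2\sigma^2f''\Bigr\rangle
+\frac\beta2\langle\nu\otimes\nu,H\mathcal D_f\rangle-\frac\beta{2N}\langle\nu,H(x,x)f''\rangle,\\
d\langle M^G\rangle_t&=r_N^{-2}\langle\mu_t^N,(\sigma f')^2\rangle\,dt.
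\end{split}
\end{equation}

We use \eqref{eq:linear} in two cases. The first is $f(x)=1+x^8$. By \ref{A3}, $|bf'|+\sigma^2f''\le Kf$ and $0\le H\mathcal D_f\le K(f(x)+f(y))$. Hence
\begin{equation}
\label{eq:moment}
\gen S\le KS,\qquad S(\nu):=\langle\nu,1+x^8\rangle.
\end{equation}
The second is when $f'$ is supported in a compact interval $I$. Then all integrands in \eqref{eq:linear} are bounded and continuous. To see this for $H\mathcal D_f$, note that $\mathcal D_f(x,y)=0$ unless one variable, say $x$, lies in $I$. In that case $|\mathcal D_f(x,y)|\le K/(1+|y|)$ and $H(x,y)\le K(1+|y|)$.

We also need the classical Lyapunov estimate.

\begin{lemma}[Maximal inequality]
\label{lem:maximal}
Let $G:\R^N\to[0,\infty]$ be continuous, and $C^2$ on $\{G<\infty\}$. Suppose that $\gen G\le\lambda G$ on $W_N\cap\{G<\infty\}$, where $\lambda\ge0$. Then, for $0<r<R$,
\[
\PP\Bigl(\sup_{t\le T}G(X_t^N)\ge R\Bigr)\le\PP\bigl(G(X_0^N)>r\bigr)+e^{\lambda T}\frac rR.
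\]
\end{lemma}

\begin{proof}
Let $\tau$ be the first time at which $G(X_t^N)\ge R$. On the event $\{G(X_0^N)\le r\}$, the process $e^{-\lambda(t\wedge\tau)}G(X^N_{t\wedge\tau})$ is a bounded local supermartingale, hence a supermartingale. Therefore $Re^{-\lambda T}\,\PP(\tau\le T,\ G(X_0^N)\le r)\le r$.
\end{proof}

\subsection{The Lyapunov inequality}

If $H>0$, choose $a>0$ so small that
\begin{equation}
\label{eq:a}
a\sigma^2(0)<\kappa:=\frac{\beta}{2m^2}\min_{z\in Z_\sigma}H(z,z).
\end{equation}
Otherwise take $a=1$. Put $a_0=a$, and $a_z=1$ for $z\in Z_\sigma\setminus\{0\}$. Fix a $C^2$ function $q:\R\to[0,1]$ that is positive off $Z_\sigma$, equals $1$ outside a compact set, and satisfies
\[
q(x)=a_z(x-z)^2\qquad\text{near each }z\in Z_\sigma.
\]
Let $Q(\nu)=\langle\nu,q\rangle$ and $F=S-\log Q$, as in \eqref{eq:F}. Then $F\ge S\ge1$. Since $q'$ has compact support, $|\gen Q|\le K$.

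Consider a sequence of configurations in $W_N$, with $N$ allowed to vary, along which $Q\to0$. The function $q$ is bounded away from zero outside each neighbourhood of $Z_\sigma$. Along a subsequence we therefore have
\[
\nu\to\sum_{z\in Z_\sigma}p_z\delta_z\ \text{ weakly},\qquad \frac1N\to h\in[0,\tfrac12],\qquad \varepsilon_N\to\bar\varepsilon\in[0,1].
\]
Now $q'$ vanishes on $Z_\sigma$, so $\mathcal D_q(z,z')=0$ for distinct $z,z'\in Z_\sigma$. Also $\sigma$ vanishes on $Z_\sigma\setminus\{0\}$. Passing to the limit in \eqref{eq:linear} gives
\begin{equation}
\label{eq:boundary}
\gen Q\longrightarrow\ell:=\bar\varepsilon a\sigma^2(0)\,p_0+\beta\sum_{z\in Z_\sigma}a_zH(z,z)\,p_z(p_z-h).
\end{equation}

\begin{proposition}[Lyapunov inequality]
\label{prop:lyapunov}
If $H>0$, there is a constant $K$ such that $\gen F\le KF$ on $W_N$ for every $N>m$.
\end{proposition}

\begin{proof}
Since $N>m$, we have $Q>0$ on $W_N$. By \eqref{eq:moment}, it suffices to bound $\gen(-\log Q)$ from above by a constant. The chain rule gives
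\[
\gen(-\log Q)=\frac{\Gamma-\gen Q}{Q},\qquad
\Gamma:=\frac{\varepsilon_N}{2N}\,\frac{\langle\nu,\gamma q\rangle}{\langle\nu,q\rangle}
\le\frac{\varepsilon_N}{2N}\max_i\gamma(x_i),
\]
where $\gamma=(\sigma q')^2/q$. Near $z\in Z_\sigma$ we have $\gamma=4a_z\sigma^2$. Thus $\gamma$ extends to a bounded continuous function, whose maximum over $Z_\sigma$ is $4a\sigma^2(0)$. In particular $\Gamma-\gen Q$ is bounded. It is therefore enough to find $\eta>0$, independent of $N$, such that $\gen Q\ge\Gamma$ whenever $Q\le\eta$.

Suppose there is no such $\eta$. Then there is a sequence of configurations with $Q\to0$ and $\gen Q<\Gamma$, and we may assume that \eqref{eq:boundary} holds along it. If $h=0$, then $\Gamma\to0$. If $h>0$, then $N$ is eventually constant, so every particle approaches $Z_\sigma$ and every $p_z$ is an integer multiple of $h$. In both cases all terms of $\ell$ are non-negative, and
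\begin{equation}
\label{eq:upper}
\ell\le\limsup\Gamma\le2h\,\bar\varepsilon a\sigma^2(0).
\end{equation}

Choose $z$ with $p_z\ge1/m$. Since $h<1/m$, and $p_z$ is a multiple of $h$ when $h>0$, we also have $p_z\ge2h$. Hence $p_z(p_z-h)\ge p_z^2/2\ge1/(2m^2)$, and
\[
\ell\ge\bar\varepsilon a\sigma^2(0)\,p_0+a_z\kappa.
\]
If $z=0$, this contradicts \eqref{eq:upper}, because $p_0\ge2h$ and $a\kappa>0$. If $z\ne0$, it gives $\ell\ge\kappa>a\sigma^2(0)$ by \eqref{eq:a}. This again contradicts \eqref{eq:upper}, because $2h\bar\varepsilon\le1$.
\end{proof}

\subsection{A martingale argument}

The next lemma is standard, and we include its short proof.

\begin{lemma}[Martingale limits]
\label{lem:martingale}
Let $M_N$ be continuous local martingales on $[0,T]$ that start at zero.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\langle M_N\rangle_T=O_\PP(s_N^2)$ for numbers $s_N>0$, then $\sup_{t\le T}|M_N(t)|=O_\PP(s_N)$.
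\item If $\langle M_N\rangle_T$ converges in probability to a constant $J$, then $M_N(T)\Rightarrow\mathcal N(0,J)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tau=T\wedge\inf\{t:\langle M_N\rangle_t\ge r\}$. Doob's inequality for the stopped martingale gives
\[
\PP\Bigl(\sup_{t\le T}|M_N(t)|\ge\lambda\Bigr)\le\PP(\langle M_N\rangle_T\ge r)+\frac r{\lambda^2},
\]
which proves (i). For (ii), take $r=J+1$, so that $\PP(\tau<T)\to0$. For $u\in\R$, the local martingale $\exp(\mathrm iuM_N+u^2\langle M_N\rangle/2)$ is bounded up to time $\tau$, so its value at $\tau$ has mean one. Since $\langle M_N\rangle_\tau\le r$ and $\langle M_N\rangle_\tau\to J$ in probability, it follows that $\EE e^{\mathrm iuM_N(\tau)}\to e^{-u^2J/2}$.
\end{proof}

\subsection{Control of the information and proof of the main theorem}
\label{ss:information}

Let $\mathcal K_R=\{\nu\in\mathcal P(\R):F(\nu)\le R\}$. This set is tight, and it is closed because $F$ is lower semicontinuous. It is therefore compact. The integrands of $\mathcal A$ and $\mathcal C$ have at most quartic growth, so both functionals are continuous on $\{S\le R\}\supset\mathcal K_R$ by uniform integrability.

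In both regimes $H(x,y)>0$ whenever $x\notin Z_\sigma$; in the degenerate regime this follows from \ref{A5}. Every $\nu\in\mathcal K_R$ gives positive mass to $\R\setminus Z_\sigma$, so $\mathcal A$ and $\mathcal C$ are positive on $\mathcal K_R$. Moreover, $\mathcal A(\mu_t^N)-A_N(t)=\langle\mu_t^N,H(x,x)\rangle/(2N)$. By compactness, $\mu_t^N\in\mathcal K_R$ implies
\begin{equation}
\label{eq:bounds}
K_R^{-1}\le\mathcal A(\mu_t^N)\le K_R,\qquad K_R^{-1}\le C_N(t)\le K_R,\qquad
|A_N(t)-\mathcal A(\mu_t^N)|\le\frac{K_R}N.
\end{equation}
It also implies $A_N(t)>0$, since some particle lies outside $Z_\sigma$.

All four theorems will be deduced from the containment property
\begin{equation}
\label{eq:contain}
\lim_{R\to\infty}\inf_N\PP\bigl(\Omega_N(R)\bigr)=1,\qquad
\Omega_N(R):=\Bigl\{\sup_{t\le T}F(\mu_t^N)<R\Bigr\}.
\end{equation}

\begin{lemma}[Consequences of containment]
\label{lem:information}
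Suppose that \eqref{eq:contain} holds.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For each $N$, the processes $A_N$ and $C_N$ are almost surely positive on $[0,T]$. Both $J_N$ and $1/J_N$ are $O_\PP(1)$.
\item The sequence $(\mu^N)$ is tight in $C([0,T],\mathcal P(\R))$.
\item Under \eqref{eq:CI}, $J_N\to J_\infty$ in probability.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For fixed $N$, almost every path $\mu^N$ stays in some $\mathcal K_R$, which gives positivity. On $\Omega_N(R)$, the bounds \eqref{eq:bounds} give $K_R^{-1}\le\mathcal J(\mu^N)\le K_R$ and $|J_N-\mathcal J(\mu^N)|\le K_R/N$. This proves (i), and shows that $J_N-\mathcal J(\mu^N)\to0$ in probability.

(ii) Take a sequence $(f_k)$ in $C_c^2(\R)$ that is dense in $C_0(\R)$. The metric
\[
d(\nu,\nu')=\sum_{k\ge1}2^{-k}\min\{1,|\langle\nu-\nu',f_k\rangle|\}
\]
induces the weak topology on $\mathcal P(\R)$. Fix $k$. By \eqref{eq:linear}, $\langle\mu^N_\cdot,f_k\rangle$ is the sum of a process that is bounded and Lipschitz, uniformly in $N$, and a martingale with bracket $O(1/N)$. The martingale tends to zero uniformly in probability, so the sum is tight in $C([0,T])$.

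Given $\eta>0$, choose compact sets $E_k\subset C([0,T])$ with $\PP(\langle\mu^N_\cdot,f_k\rangle\notin E_k)\le2^{-k}\eta$ for all $N$. Choose $R$ with $\PP(\Omega_N(R))\ge1-\eta$ for all $N$. The $\mathcal K_R$-valued paths $\mu$ with $\langle\mu_\cdot,f_k\rangle\in E_k$ for every $k$ are equicontinuous for $d$. By the Arzel\`a--Ascoli theorem they form a relatively compact set, and this set contains $\mu^N$ with probability at least $1-2\eta$.

(iii) The function $\mathcal A^2/\mathcal C$ is continuous on the compact set $\mathcal K_R$. Hence, for $\eta>0$, the set
\[
D=\bigl\{\mu\in C([0,T],\mathcal K_R):|\mathcal J(\mu)-J_\infty|\ge\eta\bigr\}
\]
is closed in $C([0,T],\mathcal P(\R))$. By \eqref{eq:CI}, it has probability zero under every subsequential limit law. Tightness and the Portmanteau theorem give $\PP(\mu^N\in D)\to0$. Thus
\[
\limsup_{N\to\infty}\PP\bigl(|\mathcal J(\mu^N)-J_\infty|\ge\eta\bigr)\le\sup_N\PP\bigl(\Omega_N(R)^c\bigr).
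\]
Let $R\to\infty$, and recall that $J_N-\mathcal J(\mu^N)\to0$ in probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cont}]
By \ref{I3}, each $F(\mu_0^N)$ is almost surely finite. By \ref{I1} and \ref{I4}, $Q(\mu_0^N)\to Q(\mu_0)>0$ in probability. Together with \ref{I2}, this shows that the random variables $F(\mu_0^N)$ are tight. Proposition~\ref{prop:lyapunov} and Lemma~\ref{lem:maximal} now give \eqref{eq:contain}, on letting first $R\to\infty$ and then $r\to\infty$.

By Lemma~\ref{lem:information}(i), the weight $w_N$ is continuous and $0<J_N<\infty$, so the estimator is well-defined. Substituting \eqref{eq:Y} into its definition yields
\begin{equation}
\label{eq:error}
r_N(\widehat\beta_N^{\,c}-\beta)=\frac{M_N(T)}{J_N},\qquad
M_N(t):=\frac{r_N}2\int_0^tw_N\,dM^Y,\qquad\langle M_N\rangle_T=J_N.
\end{equation}
This ratio is $O_\PP(1)$ by Lemmas~\ref{lem:martingale}(i) and~\ref{lem:information}(i). Consistency follows because $r_N\ge\sqrt N$. Under \eqref{eq:CI}, we have $J_N\to J_\infty$ in probability. Lemma~\ref{lem:martingale}(ii) and Slutsky's theorem then give the limit $\mathcal N(0,J_\infty^{-1})$.
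\end{proof}

\subsection{Degenerate interactions}
\label{ss:degenerate}

When $H$ may vanish, only the verification of \eqref{eq:contain} changes.

\begin{lemma}[Containment for degenerate kernels]
\label{lem:degenerate}
Under the hypotheses of Theorem~\ref{thm:deg-cont}, the particles do not collide and \eqref{eq:contain} holds.
\end{lemma}

\begin{proof}
\textit{Fixed $N$.} As in \cite{GM14}, let $U=\sum_{i<j}\log|x_j-x_i|$. On $W_N$,
\[
\frac{\partial_iU-\partial_jU}{x_i-x_j}=\frac2{(x_i-x_j)^2}-\sum_{k\ne i,j}\frac1{(x_i-x_k)(x_j-x_k)}.
\]
With $H_{ij}=H(x_i,x_j)$ and $d_{ij}=x_j-x_i$, formula \eqref{eq:generator} becomes
\begin{align*}
\gen U&=\sum_{i<j}\frac{b(x_j)-b(x_i)}{d_{ij}}
+\sum_{i<j}\frac{4\beta H_{ij}-\sigma^2(x_i)-\sigma^2(x_j)}{2Nd_{ij}^2}\\
&\quad+\frac\beta N\sum_{i<j<k}\frac{H_{ik}d_{ik}-H_{ij}d_{ij}-H_{jk}d_{jk}}{d_{ij}d_{jk}d_{ik}}.
\end{align*}
By \ref{A4} and \ref{A5}, this is at least $-LN^2$. Since $\log|x-y|\le(1+x^8)+(1+y^8)$, the function $G=N^2S-U$ satisfies $G\ge S\ge1$. Hence $\gen G\le(K+L)N^2G$ by \eqref{eq:moment}. Lemma~\ref{lem:maximal}, whose proof here uses \eqref{eq:system} only before the first collision, shows that $G(X^N)$ is almost surely bounded on $[0,T]$. So there are no collisions. As $N>m$, it follows that $Q(\mu_t^N)>0$ for all $t$, and $\sup_{t\le T}F(\mu_t^N)<\infty$ almost surely.

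\medskip
\noindent\textit{Large $N$.} By \eqref{eq:moment}, \ref{I2} and Lemma~\ref{lem:maximal}, we have $S_N^*:=\sup_{t\le T}S(\mu_t^N)=O_\PP(1)$. Write $Q_t=Q(\mu_t^N)$. It remains to find, for each $R$, a number $\eta>0$ such that
\begin{equation}
\label{eq:goal}
\PP\Bigl(S_N^*\le R,\ \inf_{t\le T}Q_t<\eta/2\Bigr)\longrightarrow0.
\end{equation}
We argue on $\{S_N^*\le R\}$ for large $N$, and discard events whose probability tends to zero.

The drift of $Q_t$ is bounded, and $\sup_t|M_t^Q|\to0$ in probability by Lemma~\ref{lem:martingale}(i). Also $Q_0\to Q(\mu_0)=:2u>0$ in probability. So there is a deterministic $s_0\in(0,T)$ such that $Q_t\ge u$ on $[0,s_0]$. On this interval $\mu_t^N\in\mathcal K_{R-\log u}$, and \eqref{eq:bounds} gives $2\beta A_N(t)\ge c$ for a constant $c>0$.

Let $V(\nu)=\langle\nu,x^2\rangle-\langle\nu,x\rangle^2$ be the variance. By \eqref{eq:linear} and \ref{A4},
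\[
\gen V=\bigl\langle\nu\otimes\nu,(x-y)(b(x)-b(y))\bigr\rangle+\varepsilon_N\Bigl(1-\frac1N\Bigr)\langle\nu,\sigma^2\rangle+2\beta A_N\ge-2LV+2\beta A_N.
\]
Since $\partial_iV=2(x_i-\langle\nu,x\rangle)/N$, we have $\langle M^V\rangle_T\le Kr_N^{-2}S_N^*$. Using Lemma~\ref{lem:martingale}(i) again, we get
\[
e^{2Lt}V(\mu_t^N)\ge2\beta\int_0^tA_N(s)\,ds+\int_0^te^{2Ls}\,dM_s^V\ge\frac{cs_0}2,\qquad s_0\le t\le T.
\]
Thus $V(\mu_t^N)\ge v:=cs_0e^{-2LT}/2$ on $[s_0,T]$.

We claim that, for some $\eta\in(0,u)$, we have $\gen Q\ge0$ at every configuration in $W_N$ with
\[
N\ge1/\eta,\qquad Q\le\eta,\qquad S\le R,\qquad V\ge v.
\]
Otherwise we obtain a sequence as in \eqref{eq:boundary} with $h=0$ and $\ell\le0$. Since $V$ is continuous on $\{S\le R\}$, the limit measure has variance at least $v$, and hence at least two atoms. At one of them $H(z,z)>0$. This gives $\ell>0$, a contradiction.

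Finally, suppose that $Q_t<\eta$, and let $s$ be the last time before $t$ with $Q_s=\eta$. Then $s\ge s_0$, so the drift of $Q$ is non-negative on $[s,t]$. Hence $Q_t\ge\eta+M_t^Q-M_s^Q\ge\eta/2$, which proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deg-cont}]
Lemma~\ref{lem:degenerate} gives \eqref{eq:contain}. The conclusions now follow from \eqref{eq:error} and Lemmas~\ref{lem:martingale} and~\ref{lem:information}, exactly as for Theorem~\ref{thm:cont}.
\end{proof}

\section{Discrete observations}
\label{s:discrete}

Property \eqref{eq:contain} is now available in both regimes, so we prove Theorems~\ref{thm:disc} and~\ref{thm:deg-disc} together.

\subsection{Error decomposition}

By Lemma~\ref{lem:information}(i), $0<J_{N,n}^{\,d}<\infty$ and the estimator is well-defined. Let $\pi(t)=t_k$ for $t\in[t_k,t_{k+1})$, and put $\Phi_N=B_N+2\beta A_N$. From \eqref{eq:Y},
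\begin{equation}
\label{eq:disc-error}
\widehat\beta_{N,n}^{\,d}-\beta=\frac{r_N^{-1}M_{N,n}(T)+U_{N,n}}{J_{N,n}^{\,d}},
\end{equation}
where
\[
M_{N,n}(t)=\frac{r_N}2\int_0^tw_N(\pi(s))\,dM_s^Y,\qquad
U_{N,n}=\frac12\int_0^Tw_N(\pi(t))\bigl[\Phi_N(t)-\Phi_N(\pi(t))\bigr]\,dt.
\]

\subsection{Consistency}

\begin{proof}[Proof of consistency in Theorems~\ref{thm:disc} and~\ref{thm:deg-disc}]
Since $(\mu^N)$ is tight and $\Delta_n\to0$, we have $\sup_td(\mu_t^N,\mu^N_{\pi(t)})\to0$ in probability. The functionals $\mathcal A$, $\mathcal C$, $\langle\nu,xb\rangle$ and $\langle\nu,\sigma^2\rangle$ are uniformly continuous on each $\mathcal K_R$. By \eqref{eq:bounds} and \eqref{eq:contain}, the increments of $A_N$, $B_N$ and $C_N$ over $[\pi(t),t]$ therefore tend to zero in probability, uniformly in $t$. Now
\[
J_{N,n}^{\,d}=\int_0^Tw_N(\pi(t))^2C_N(\pi(t))\,dt,\qquad
\langle M_{N,n}\rangle_T=\int_0^Tw_N(\pi(t))^2C_N(t)\,dt,
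\]
while $J_N=\int_0^Tw_N^2C_N\,dt$. On $\Omega_N(R)$, the processes $A_N$, $C_N$ and $1/C_N$ are bounded by $K_R$. Consequently,
\begin{equation}
\label{eq:riemann}
J_{N,n}^{\,d}-J_N\toP0,\qquad\langle M_{N,n}\rangle_T-J_N\toP0,\qquad U_{N,n}\toP0.
\end{equation}
By Lemmas~\ref{lem:martingale}(i) and~\ref{lem:information}(i), both $M_{N,n}(T)$ and $1/J_{N,n}^{\,d}$ are $O_\PP(1)$. So the right-hand side of \eqref{eq:disc-error} tends to zero in probability.
\end{proof}

\subsection{Asymptotic normality}

\begin{proof}[Proof of asymptotic normality in Theorems~\ref{thm:disc} and~\ref{thm:deg-disc}]
Under \eqref{eq:CI}, Lemma~\ref{lem:information}(iii), \eqref{eq:riemann} and Lemma~\ref{lem:martingale}(ii) give $M_{N,n}(T)/J_{N,n}^{\,d}\Rightarrow\mathcal N(0,J_\infty^{-1})$. It remains to show that $r_NU_{N,n}\to0$ in probability.

We have $\Phi_N(t)=\Phi(X_t^N)$, where
\[
\Phi(\bx)=\frac1N\sum_i\phi_N(x_i)+\frac{2\beta}{N^2}\sum_{i<j}H(x_i,x_j).
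\]
By \ref{D1}, $\Phi$ extends from $E^N$ to a $C^2$ function on a neighbourhood. Fix $\bx\in W_N\cap E^N$ with $S\le R$. Then $N\partial_i\Phi(\bx)=g(x_i)$ for every $i$, with the same function
\[
g(y)=\phi_N'(y)+2\beta\Bigl(\langle\nu,\partial_1H(y,\cdot)\rangle-\frac1N\partial_1H(y,y)\Bigr).
\]
Condition \ref{D1} gives $|g(y)|+|g'(y)|\le K_R(1+y^2)$ on $E$, and $N|\partial_i^2\Phi(\bx)|\le K_R(1+x_i^2)$. By the mean value theorem, the quotient in \eqref{eq:generator} has absolute value at most $K_R(1+x_i^2+x_j^2)/N$. With \ref{A3}, we obtain
\[
|\gen\Phi|\le K_R\langle\nu,1+x^4\rangle\le K_R,\qquad
\varepsilon_N\sum_i\sigma^2(x_i)(\partial_i\Phi)^2\le K_Rr_N^{-2}\langle\nu,1+x^6\rangle\le K_Rr_N^{-2}.
\]

Let $\tau=T\wedge\inf\{t:F(\mu_t^N)\ge R\}$. These two bounds control the drift and the bracket of $\Phi_N$ before time $\tau$, so
\[
\EE\bigl|\Phi_N(t\wedge\tau)-\Phi_N(\pi(t)\wedge\tau)\bigr|\le K_R\bigl(\Delta_n+r_N^{-1}\sqrt{\Delta_n}\bigr).
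\]
On $\Omega_N(R)$ we have $\tau=T$ and $|w_N|\le K_R$. Therefore
\[
\EE\bigl[r_N|U_{N,n}|\,\mathbf 1_{\Omega_N(R)}\bigr]\le K_R\bigl(r_N\Delta_n+\sqrt{\Delta_n}\bigr)\longrightarrow0.
\]
By \eqref{eq:contain}, $r_NU_{N,n}\to0$ in probability.
\end{proof}

\end{document}
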